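\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Gh}{\widehat{\mathcal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rfree}{\rho_{\mathrm{free}}}
\newcommand{\rpoly}{\rho_{\mathrm{poly}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cross-Polytope Locality-Sensitive Hashing with a Noisy Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how sensitive a hash family on the sphere can be when the query is hashed with a corrupted copy of the random seed, each bit being flipped with probability $\eps$. For collision probabilities that do not depend on the dimension, we find the optimal exponent in both standard regimes: far pairs orthogonal, and radius tending to zero. It is attained by cross-polytope hashing of a tensor power of the input. In the second regime it equals $1/c^2+\Theta(\eps^{2/3})$. The lower bound holds for all hash functions and all seed lengths. Once the cross-polytope is lifted polynomially beyond the input dimension, a different scheme does better, and for small collision probabilities the loss drops to $\Theta(\eps)$. We determine this loss within a factor $2(1-\eps)$. In particular, with no shared randomness at all, the optimal exponent tends to $\frac12(1+1/c^2)$.
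\end{abstract}

\section{Introduction}

In the \textbf{$(R,c)$ near neighbor problem}, one stores $n$ points so that, given a query within distance $R$ of some stored point, one can quickly return a point within distance $cR$. \textbf{Locality sensitive hashing} (LSH) \cite{IM} solves this problem with a random function under which near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. The number of hash tables, and the expected number of far points inspected, is then $\mathcal O(n^\rho/p_1)$, where $\rho=\ln p_1/\ln p_2$.

We work on the sphere $S^{d-1}$ with $0<R<cR\le\sqrt2$, and put
\[
\alpha=1-\frac{R^2}2,\qquad \beta=1-\frac{c^2R^2}2,\qquad \tau(t)=\frac{1-t}{1+t}.
\]
A pair $x,y$ is \emph{near} if $\ip xy\ge\alpha$ and \emph{far} if $\ip xy\le\beta$. For a vector $v$, let $\CP(v)$ be the closest of the signed basis vectors $\pm e_i$. The \emph{cross-polytope} hash \cite{TT,AILRS} is $\CP(\mathcal Gx)$, where $\mathcal G\in\RR^{d'\times d}$ has i.i.d.\ standard normal entries.

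\begin{proposition}[Theorem 1 in \cite{AILRS}]
Two points with inner product $t\in(-1,1)$ have the same cross-polytope hash with probability $(d')^{-\tau(t)+o(1)}$ as $d'\to\infty$. The exponent therefore tends to
\[
\rho^*=\frac{\tau(\alpha)}{\tau(\beta)}=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}.
\]
\end{proposition}

As $R\to0$ this matches the lower bound $1/c^2$ of \cite{OWZ}. Kennedy and Ward \cite{KW} treat the lifted dimension $d'$ and the random bits behind $\mathcal G$ as resources. They show that the exponent $\rho^*$ survives when the input is first compressed and $\mathcal G$ is replaced by a discrete approximation $\Gh$ generated from few bits.

That analysis allows the matrix to be inexact, but it hashes both points with the \emph{same} inexact matrix. We ask what happens when the two copies differ, as they do when the matrix is held in unreliable memory or is read by two devices from a common noisy source.

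\begin{definition}
Let $0<\eps\le\frac12$ and $\eta=1-2\eps$. A \textbf{noisy-seed hash} is a measurable map $h:\{\pm1\}^s\times S^{d-1}\to\mathbb N$, with $s$ arbitrary. Its collision probability is
\[
P(x,y)=\PP[h(r,x)=h(r',y)],
\]
where $r$ is uniform and $r'$ is obtained by flipping each bit of $r$ independently with probability $\eps$. The hash is \textbf{$(p_1,p_2)$-sensitive} if $P\ge p_1$ on all near pairs and $P\le p_2$ on all far pairs.
\end{definition}

The map $h$ is public and exact, and may contain any amount of hard-wired data. Such data is no substitute for the seed, because the pair $x,y$ may depend on it. The reduction of \cite{IM} uses only pairwise collision probabilities and independent repetition, so it still applies when the database is hashed with $r$ and the query with $r'$. At $\eps=\frac12$ the two sides have independent coins.

\subsection{Our Contributions}

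\subsubsection{The optimal dimension-free sensitivity}

Let each entry of $\Gh$ be the sum of $b$ seed bits divided by $\sqrt b$, with $b$ large and with different entries using different bits. Noise multiplies the correlation between corresponding coordinates of $\Gh x$ and $\Gh y$ by $\eta$. The cross-polytope exponent becomes $\tau(\eta\alpha)/\tau(\eta\beta)$, which tends to $1$ as $R\to0$ for every $\eps>0$. The remedy is to spread the points out first:
\begin{equation}\label{eq:tensor}
h_k(r,x)=\CP\big(\Gh\,x^{\otimes k}\big),\qquad \Gh\in\RR^{d'\times d^k}.
\end{equation}
For odd $k$ this has exponent
\[
\rho_k=\frac{\tau(\eta\alpha^k)}{\tau(\eta\beta^k)}.
\]
Our main result is that no noisy-seed hash with dimension-free $p_1,p_2$ beats $\min_k\rho_k$. This determines the optimum for $cR=\sqrt2$, for $R\to0$, and whenever the minimizing $k$ is odd.

\subsubsection{Better sensitivity by lifting beyond the input dimension}

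With an exact seed, every $d'\to\infty$ gives the same exponent. With a noisy seed, a new option appears when $d'$ exceeds $d$. Hard-wire vectors $u_1,\dots,u_M$, and let only a shortlist of rows compete:
\begin{equation}\label{eq:short}
h^\Lambda_k(r,x)=\CP_{\Lambda(x)}\big(\Gh\,x^{\otimes k}\big),\qquad \Lambda(x)=\{i:\ip{u_i}x>\theta\}.
\end{equation}
Here $\Gh$ has $M$ rows, and $\CP_\Lambda$ selects among $\pm e_i$ with $i\in\Lambda$. We also allow $k=0$, with $x^{\otimes0}=1$. For suitable $u_i$, the lists of a far pair share at most about $d$ entries. Lists longer than $d$ thus do part of the separation without using the seed. We show that this improves on \eqref{eq:tensor}, and we prove a lower bound that matches at $\eps=\frac12$. Table \ref{tab:schemes} compares the schemes.

\begin{table}[h]
\centering
\caption{Hash functions and their exponents as $R\to0$.}\label{tab:schemes}
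\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
Family & Hash function & $p_2$ & Exponent\\\hline
Cross-polytope & $\CP(\Gh x)$ & dimension-free & $1$\\\hline
\textbf{Tensor cross-polytope} & $\CP(\Gh x^{\otimes k})$ & dimension-free & $c^{-2}+\Theta(\eps^{2/3})$\\\hline
\textbf{Shortlist cross-polytope} & $\CP_{\Lambda(x)}(\Gh x^{\otimes 0})$ & $d^{-\kappa}$, $\kappa\to\infty$ & $c^{-2}+(1-c^{-2})\eps$\\\hline
\end{tabular}
\end{table}

\subsection{Related work}

Our noise model is the \emph{imperfectly shared randomness} of communication complexity \cite{BGI,CGMS}. Canonne, Guruswami, Meka and Sudan \cite{CGMS} observed that Gaussian projections built from correlated bits still estimate inner products, which is the mechanism behind \eqref{eq:tensor} for $k=1$. They study the amount of communication, not collision exponents. Bogdanov and Mossel \cite{BM} showed that two parties with no inputs can agree on $m$ uniform bits with probability about $2^{-m\tau(\eta)}$, and no better. This exponent is the limit of ours as $c\to\infty$. Ghazi and Jayram \cite{GJ} gave explicit agreement schemes and noted a link with LSH, in which the noise is in the data and the hash function is shared exactly. The bounds of \cite{OWZ} and \cite{BM} each handle one source of noise. To our knowledge, the optimal exponent in the presence of both has not been studied.

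Mapping the data into a kernel space before hashing is a known device \cite{Chr}. The lists in \eqref{eq:short} are spherical filters \cite{BDGL}, fixed so as to work for all pairs, in the spirit of Las Vegas LSH \cite{Pagh,Ahle}. The factor $\frac12$ at $\eps=\frac12$ is a birthday effect, as in private-coin equality testing \cite{Amb,BK}.

Our lower bound uses the principle that a low-degree polynomial is approximately a function of nearly independent Gaussians. This goes back to Kane \cite{Kane} and De and Servedio \cite{DS}, and was applied to noise stability by De, Mossel and Neeman \cite{DMN}. Recent versions appear in \cite{HMP,Assaad,Jones}. We need a version that tracks the degree in the seed separately from the degree in the point, and we include a proof. The proof of Lemma \ref{lem:compare} uses entropic interpolation and its conserved energy, tools from the theory of Schr\"odinger bridges; see \cite{Con}.

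\section{Notation}

Implied constants may depend on $R$ and $c$, and in proofs on the other fixed parameters. We use $0^0=1$, and ties in $\CP$ are broken by a fixed rule.

Consider a product space whose coordinates are standard Gaussians or uniform signs. For a vector $a$, let $T_af(z)=\EE[f(z')\mid z]$, where the pairs $(z_i,z_i')$ are independent and are $a_i$-correlated Gaussians or signs. A scalar subscript stands for a constant vector. The operator $T_a$ is diagonal in the Fourier--Hermite basis, so $\ip f{T_af}$ is nondecreasing in each $a_i$ when $a\ge0$. Hypercontractivity \cite[Chapters 9--11]{OD} gives, for an event $A$ and $0\le t\le1$,
\begin{equation}\label{eq:hyper}
\ip{1_A}{T_t1_A}\le\PP[A]^{1+\tau(t)}.
\end{equation}
It also gives $\|F\|_q\le(q-1)^{m/2}\|F\|_2$ for $q\ge2$ and polynomials $F$ of degree at most $m$.

If $X,Y$ are standard normal with correlation $t$, then $\PP[X>\theta,Y>\theta]$ is nondecreasing in $t$. For fixed $t\in[0,1)$ and $\theta\to\infty$,
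\begin{equation}\label{eq:orthant}
\PP[X>\theta,\,Y>\theta]=\PP[X>\theta]^{1+\tau(t)+o(1)}.
\end{equation}

We extend hash functions to nonzero $x\in\RR^d$ by normalizing $x$. If $x,y$ are $t$-correlated standard Gaussian vectors, their normalized inner product is within any fixed distance of $t$ with probability $1-e^{-\Omega(d)}$.

\section{Main Results}

Let $\rfree$ be the infimum of $\ln p_1/\ln p_2$ over all $p_1,p_2\in(0,1)$ for which a $(p_1,p_2)$-sensitive noisy-seed hash exists in every dimension.

\begin{theorem}\label{thm:free}
For $0<\eps\le\frac12$ and $0<R<cR\le\sqrt2$,
\[
\text{(i)}\quad\rfree\ge\min_{k\ge1}\rho_k,\qquad\qquad
\text{(ii)}\quad\rfree\le\min_{k\text{ odd}}\rho_k .
\]
\end{theorem}

The minima exist because $\rho_k\le1$ and $\rho_k\to1$. Even powers are missing from (ii) only because they identify $x$ with $-x$. If $\beta>0$ and nothing is required of pairs with $\ip xy<-\beta$, the same proofs show that the optimum is exactly $\min_{k\ge1}\rho_k$. In the two standard regimes parity plays no role.

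\begin{corollary}\label{cor:exact}
If $cR=\sqrt2$, then $\rfree=\tau(\eta\alpha)$, so the ordinary cross-polytope hash is optimal. For fixed $c>1$ and $\eps<\frac12$, with $\sigma=\frac12\ln(1/\eta)$,
\[
\lim_{R\to0}\rfree=\min_{t>0}\frac{\tanh(\sigma+t)}{\tanh(\sigma+c^2t)}.
\]
As $\eps\to0$, this limit equals
\[
\frac1{c^2}+(1+o(1))\Big(1-\frac1{c^2}\Big)\Big(\frac{9(c^2+1)}{4c^4}\Big)^{1/3}\eps^{2/3}.
\]
\end{corollary}

We next let the collision probabilities decay with the dimension. For $\kappa>0$, let $\rpoly(\kappa)$ be the infimum of all $\rho$ for which a $(d^{-\kappa\rho},d^{-\kappa})$-sensitive noisy-seed hash exists for all large $d$. Put $\kappa_k=\tau(\eta\beta^k)$.

\begin{theorem}\label{thm:poly}
Let $0<\eps\le\frac12$ and $0<R<cR<\sqrt2$.

\noindent(i) For every $\kappa>0$,
\[
\rpoly(\kappa)\ge\rho^*+(1-\rho^*)\,\frac{\eps}{1-\eps}\,\min\Big\{1,\frac{1+1/\kappa}2\Big\}.
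\]
(ii) If $k$ is zero or odd and $\kappa>\kappa_k$, then
\[
\rpoly(\kappa)\le\rho^*+(\rho_k-\rho^*)\,\frac{1+1/\kappa}{1+1/\kappa_k}.
\]
\end{theorem}

The scheme \eqref{eq:tensor} reaches $p_2=d^{-\kappa}$ at $d'=d^{\kappa/\kappa_k+o(1)}$. So (ii) improves on it as soon as $d'$ is polynomially larger than $d$. In particular, Theorem \ref{thm:free}(i) cannot extend to all polynomially small $p_2$.

For $k=0$ we have $\rho_0=1$ and $1+1/\kappa_0=1/\eps$. Hence, for $\kappa>1$,
\begin{equation}\label{eq:sandwich}
\frac{\eps}{2(1-\eps)}\le\frac{\rpoly(\kappa)-\rho^*}{(1-\rho^*)(1+1/\kappa)}\le\eps .
\end{equation}
The two sides agree at $\eps=\frac12$. With independent coins the optimal exponent is therefore exactly $\frac{1+\rho^*}2+\frac{1-\rho^*}{2\kappa}$ for $\kappa>1$.

Below we deduce the theorems from four lemmas. The appendix proves the lemmas and Corollary \ref{cor:exact}.

\subsection{Theorem \ref{thm:free} Part (i) Proof Outline}

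The idea is that, in high dimension, any hash behaves like a function of independent variables. Each of them is a polynomial of some degree $j$ in the seed and some degree $k$ in the point.

\begin{definition}
A \textbf{model} consists of the following data.
\begin{itemize}
\item Countably many independent variables $z=(z_i)$, each with a type $(j_i,k_i)\ne(0,0)$ of nonnegative integers. Each $z_i$ is either standard Gaussian or a uniform sign, and the signs have type $(1,0)$.
\item Functions $f=(f_\ell)_{\ell\ge1}$ of $z$ with $f_\ell\ge0$ and $\sum_\ell f_\ell\le1$.
\end{itemize}
Under $\EE_t$, the pairs $(z_i,z_i')$ are independent with correlations $\eta^{j_i}t^{k_i}$. We write $f\cdot f'=\sum_\ell f_\ell(z)f_\ell(z')$. A variable with $j_i=0$ is called \textbf{seedless}.
\end{definition}

Seedless variables represent the hard-wired part of the hash. They are untouched by the noise, so on random pairs they could achieve $\rho^*$. To rule this out we must use the fact that sensitivity holds for \emph{every} pair. In the limit, this fact takes the following form.

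\begin{lemma}\label{lem:model}
Suppose a $(p_1,p_2)$-sensitive noisy-seed hash exists in every dimension. Then there is a model such that, for every bounded $w\ge0$ depending on finitely many seedless variables,
\begin{equation}\label{eq:weighted}
\EE_\alpha[ww'\,f\cdot f']\ge p_1\EE_\alpha[ww'],\qquad
\EE_\beta[ww'\,f\cdot f']\le p_2\EE_\beta[ww'],
\end{equation}
where $w=w(z)$ and $w'=w(z')$.
\end{lemma}

Taking $w$ to be the indicator of a small cube freezes the seedless variables.

\begin{lemma}\label{lem:freeze}
Suppose a model satisfies \eqref{eq:weighted}, and let $\xi>0$. Then there is a model with finitely many variables, none of them seedless, whose functions $F=(F_\ell)$ satisfy
\[
\EE_\alpha[F\cdot F']\ge p_1-4\xi,\qquad\EE_\beta[F\cdot F']\le p_2+4\xi .
\]
\end{lemma}

It remains to compare two noise stabilities when each coordinate has its own noise rate.

\begin{lemma}\label{lem:compare}
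Let $0<\rho\le1$, and let $a,\bar a\in[0,1)^m$ satisfy $\tau(a_i)\ge\rho\,\tau(\bar a_i)$ for all $i$. Every square-integrable $f\ge0$ on Gaussian space $\RR^m$ satisfies
\[
\ip f{T_af}\le\ip ff^{1-\rho}\ip f{T_{\bar a}f}^{\rho}.
\]
\end{lemma}

To prove part (i), let $\rho=\min_{k\ge1}\rho_k$ and take the model given by Lemmas \ref{lem:model} and \ref{lem:freeze}. The derivative $\frac{\partial}{\partial\lambda}\ln\tau(\lambda t)=-2t/(1-\lambda^2t^2)$ decreases in $t$. So the ratio $\tau(\lambda\alpha^k)/\tau(\lambda\beta^k)$ is nonincreasing in $\lambda\in[0,1)$. Every variable has $j\ge1$, hence $\eta^j\le\eta$ and
\[
\tau(\eta^j\alpha^k)\ge\rho_k\,\tau(\eta^j\beta^k)\ge\rho\,\tau(\eta^j\beta^k).
\]
This includes $k=0$, where $\rho_0=1$. Thus Lemma \ref{lem:compare} applies to the Gaussian variables, with $a_i=\eta^{j_i}\alpha^{k_i}$ and $\bar a_i=\eta^{j_i}\beta^{k_i}$.

The sign variables have correlation $\eta$ under both $\EE_\alpha$ and $\EE_\beta$. Apply $T_{\sqrt\eta}$ to $F_\ell$ in the signs only, and then fix the signs to a value $\zeta$. This gives a function $g_{\ell,\zeta}\ge0$ of the Gaussian variables, with $\sum_\ell g_{\ell,\zeta}\le1$. By Lemma \ref{lem:compare} and H\"older's inequality,
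\begin{align*}
p_1-4\xi&\le\EE_\zeta\sum_\ell\ip{g_{\ell,\zeta}}{T_ag_{\ell,\zeta}}\\
&\le\Big(\EE_\zeta\sum_\ell\|g_{\ell,\zeta}\|_2^2\Big)^{1-\rho}\Big(\EE_\zeta\sum_\ell\ip{g_{\ell,\zeta}}{T_{\bar a}g_{\ell,\zeta}}\Big)^{\rho}
\le(p_2+4\xi)^\rho .
\end{align*}
Letting $\xi\to0$ gives $p_1\le p_2^\rho$, which is part (i).

\subsection{Theorem \ref{thm:free} Part (ii) and Theorem \ref{thm:poly} Part (ii) Proof Outline}

Both constructions rest on one estimate, a variant of the analysis in \cite{AILRS}.

\begin{lemma}\label{lem:collide}
Let $k$ be zero or odd. Let the lists $\Lambda(x)\subset\{1,\dots,M\}$ depend measurably on $x$ and have sizes in $[N/2,2N]$. If $b$ is large enough, the hash $\CP_{\Lambda(x)}(\Gh x^{\otimes k})$ satisfies
\begin{align*}
P(x,y)&\ge|\Lambda(x)\cap\Lambda(y)|\,N^{-1-\rho_k\kappa_k-o(1)}&&\text{for all near pairs},\\
P(x,y)&\le|\Lambda(x)\cap\Lambda(y)|\,N^{-1-\kappa_k+o(1)}&&\text{for all far pairs}.
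\end{align*}
Here $o(1)\to0$ as $N\to\infty$, uniformly in $d$, $M$ and the lists.
\end{lemma}

Taking $\Lambda(x)=\{1,\dots,d'\}$ and $N=d'$ a large constant proves Theorem \ref{thm:free}(ii).

For Theorem \ref{thm:poly}(ii), fix $\nu>(\kappa+1)/(\kappa_k+1)$, and note that $\nu>1$. Set
\[
N=d^\nu,\qquad\mu=d^{-(\nu-1)/\tau(\beta)},\qquad M=\lceil N/\mu\rceil,
\]
and choose $\theta$ so that a standard normal exceeds $\theta$ with probability $\mu$.

We use the relative approximation theorem \cite{LLS,HS}. Given a class of VC dimension $v$ and $p\le\frac12$, draw at least $Cvp^{-1}\ln(1/p)$ independent samples. With positive probability, every set in the class has empirical frequency within $\frac14\max\{q,p\}$ of its true probability $q$. Apply this to intersections of two half-spaces, for which $v=\mathcal O(d)$, with standard Gaussian samples $u_1,\dots,u_M$ and $p=d\ln^2d/M$. By \eqref{eq:orthant}, for large $d$ we obtain fixed vectors such that all lists in \eqref{eq:short} have sizes in $[N/2,2N]$, and
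\begin{align*}
|\Lambda(x)\cap\Lambda(y)|&\ge N\mu^{\tau(\alpha)+o(1)}=d^{\nu-\rho^*(\nu-1)-o(1)}&&\text{for all near pairs},\\
|\Lambda(x)\cap\Lambda(y)|&\le\tfrac54\max\{N\mu^{\tau(\beta)+o(1)},\,d\ln^2d\}=d^{1+o(1)}&&\text{for all far pairs}.
\end{align*}
The first line uses $\nu-\rho^*(\nu-1)>1$. Lemma \ref{lem:collide} now gives
\[
p_1\ge d^{-\nu\rho_k\kappa_k-\rho^*(\nu-1)-o(1)},\qquad p_2\le d^{1-\nu(1+\kappa_k)+o(1)}\le d^{-\kappa}.
\]
Let $\nu$ decrease to $(\kappa+1)/(\kappa_k+1)$, where $\nu-1=\kappa-\nu\kappa_k$. We get $\rpoly(\kappa)\le\rho^*+(\rho_k-\rho^*)\nu\kappa_k/\kappa$, which is the claimed bound.

\subsection{Theorem \ref{thm:poly} Part (i) Proof}

We first bound $p_1$ in terms of the probability that a point collides with \emph{itself}. We then show that this probability is small.

Let $h$ be $(p_1,p_2)$-sensitive, with $p_2=d^{-\kappa}$ and $d$ large. The claimed bound is at most $1$, so we may assume $p_1\ge p_2$. Fix $\alpha'\in(\alpha,1)$ and $\beta'\in(0,\beta)$, and put $\rho'=\tau(\alpha')/\tau(\beta')$.

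Let $x$ be Gaussian, and number the hash values in order of decreasing probability, so that $\PP[h=\ell]\le1/\ell$. Put $\tau_0=\tau(\max\{\eta,\alpha'\})$ and $M=\lceil d^{(\kappa+1)/\tau_0}\rceil$. By \eqref{eq:hyper}, the values $\ell>M$ contribute at most $M^{-\tau_0}\le p_2/d$ to the collision probability of an $\alpha'$-correlated pair.

Let $g_\ell$ be the result of applying $T_{\sqrt\eta}$ to $1_{\{h=\ell\}}$ in the seed only. Then
\begin{equation}\label{eq:gram}
P(x,y)=\sum_\ell\EE_r[g_\ell(r,x)g_\ell(r,y)].
\end{equation}
Apply Lemma \ref{lem:compare} to each $g_\ell(r,\cdot)$ with $\ell\le M$, and use H\"older's inequality as before. This gives
\begin{equation}\label{eq:self}
p_1/2\le p_0^{1-\rho'}(2p_2)^{\rho'},\qquad\text{where } p_0=\sum_{\ell\le M}\EE g_\ell^2 .
\end{equation}
Put $q_\ell(x)=\PP_r[h(r,x)=\ell]=\EE_rg_\ell(r,x)$. Since $\sum_\ell q_\ell\le1$ and $\tau(\eta)\le1$, inequality \eqref{eq:hyper} and H\"older's inequality give
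\begin{equation}\label{eq:p0}
p_0\le\EE_x\sum_{\ell\le M}q_\ell^{1+\tau(\eta)}\le\Big(\EE_x\sum_{\ell\le M}q_\ell^2\Big)^{\tau(\eta)}.
\end{equation}

Let $m=\lfloor d/\ln^2d\rfloor$. For each $x\in S^{d-1}$, record the $m$ indices $\ell\le M$ with the largest $q_\ell(x)$. Also record these $m$ values, rounded down to multiples $\tilde q_\ell$ of $1/M$. The records split the sphere into at most $(M(M+1))^m=e^{o(d)}$ classes. The classes of measure below $e^{-\beta^2d/8}$ have total measure $e^{-\Omega(d)}$.

Let $B$ be any other class. Two independent uniform points of the sphere fail to be far with probability at most $e^{-\beta^2d/2}$. Hence two independent uniform points of $B$ fail to be far with probability at most $e^{-\beta^2d/4}$. By \eqref{eq:gram} and Jensen's inequality,
\[
2p_2\ge\EE_{x,y\in B}P(x,y)=\sum_\ell\EE_r\big(\EE_{x\in B}\,g_\ell\big)^2\ge\sum_\ell\big(\EE_{x\in B}\,q_\ell\big)^2\ge\sum_{\ell\text{ recorded}}\tilde q_\ell^{\,2}.
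\]
So for $x\in B$, the squares of the recorded $q_\ell(x)$ sum to at most $4p_2+2m/M^2\le5p_2$. The remaining $q_\ell(x)$ with $\ell\le M$ are then at most $\sqrt{5p_2/m}$, and they sum to at most $1$. Therefore
\[
\EE_x\sum_{\ell\le M}q_\ell^2\le5p_2+\sqrt{5p_2/m}+e^{-\Omega(d)}=d^{-\min\{\kappa,(\kappa+1)/2\}+o(1)}.
\]
Insert this in \eqref{eq:p0} and \eqref{eq:self}. Let $d\to\infty$, and then let $\alpha'\to\alpha$ and $\beta'\to\beta$. Since $\tau(\eta)=\eps/(1-\eps)$, part (i) follows.

\section{Open Problems}

For $0<\eps<\frac12$, the two sides of \eqref{eq:sandwich} do not meet. Also, Lemma \ref{lem:model} is proved by compactness, so it gives no explicit dimension beyond which the dimension-free bound takes effect.

\begin{problem}
Determine $\rpoly(\kappa)$ for $0<\eps<\frac12$. Is it equal to $\rfree$ for all sufficiently small $\kappa$?
\end{problem}

\begin{problem}
Determine $\rfree$ when $\min_k\rho_k$ is attained only at even $k$.
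\end{problem}

We have not optimized time or seed length. The fast schemes of \cite{KW} compose several random maps, so their coordinates have degree at least two in the seed. In our lower bound, a variable of seed degree $j$ carries the factor $\eta^j$ instead of $\eta$. This suggests that speed may have a price here.

\begin{problem}
Can the exponents of Corollary \ref{cor:exact} be approached with hashing time $\mathcal O(d\ln d)$?
\end{problem}

\section{Numerical Values}

Table \ref{tab:values} evaluates our formulas for $c=2$ and $R\to0$, where an exact seed gives $\rho=0.25$. No simulation is involved. The ordinary cross-polytope hash has exponent $1$ in every row.

\begin{table}[h]
\centering
\caption{Exponents for $c=2$. The last two columns are the bounds \eqref{eq:sandwich} as $\kappa\to\infty$.}\label{tab:values}
\begin{tabular}{|c|c|c|c|}\hline
$\eps$&$\rfree$&$\rpoly$, lower bound&$\rpoly$, upper bound\\\hline
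$0.01$&$0.282$&$0.254$&$0.258$\\
$0.1$&$0.416$&$0.292$&$0.325$\\
$0.5$&$1$&$0.625$&$0.625$\\\hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:model}}

We use two results on Wiener chaoses of fixed orders, due to Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}.
\begin{itemize}
\item A sequence in the $m$-th chaos, with symmetric kernels $K_d$ and variances tending to $1$, is asymptotically standard normal if $\|K_d\otimes_lK_d\|\to0$ for all $0<l<m$.
\item A finite vector of sequences, each in a fixed chaos and each asymptotically normal, is jointly asymptotically normal if its covariance matrix converges.
\end{itemize}

Let $h_d$ be the hash in dimension $d$. We regard it as a function of $\omega=(r,x)$, where $x\in\RR^d$ is Gaussian. For $|t|<1$, let $\omega'=(r',y)$, where $r'$ is the noisy seed and $y$ is $t$-correlated with $x$. Let $H_d^{j,k}$ be the span of the Fourier--Hermite basis functions of degree $j$ in $r$ and degree $k$ in $x$, and let $\Pi_{j,k}$ be the projection onto it. The operator $S_tg=\EE[g(\omega')\mid\omega]$ multiplies $H^{j,k}_d$ by $\eta^jt^k$.

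Fix a free ultrafilter on the dimensions, and take all limits in $d$ along it. The two results above apply to such limits, because any finitely many bounded real sequences converge to their ultralimits along a common subsequence.

\paragraph{Step 1: generators.}
Consider sequences $F=(F_d)$ of polynomials in $\omega$ with bounded degree and bounded $L^2$ norm. Give them the inner product $\lim\EE F_dG_d$, and let $\mathcal A$ be the quotient by the null sequences. Hypercontractivity gives $\|F_dG_d\|_2\le C\|F_d\|_2\|G_d\|_2$, with $C$ depending only on the degrees. So $\mathcal A$ is an algebra, and multiplication is continuous in bounded degree. Moreover, $\mathcal A$ is the algebraic orthogonal sum of the Hilbert spaces $H^{j,k}$, the ultraproducts of the $H_d^{j,k}$.

Define closed subspaces $D^{j,k}\subset H^{j,k}$ as follows.
\begin{itemize}
\item $D^{0,1}=0$.
\item $D^{1,0}$ is the closed span of the \emph{single bits}, that is, of the sequences $(r_{e(d)})$ for any choice of indices $e(d)$. Two single bits are either equal or orthogonal in $\mathcal A$.
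\item For $j+k\ge2$, $D^{j,k}$ is the closed span of the elements $\Pi_{j,k}(FG)$, where $F\in H^{j',k'}$ and $G\in H^{j-j',k-k'}$ both have positive degree.
\end{itemize}
Let $(Z_i)_{i\in I}$ consist of the distinct single bits together with an orthonormal basis of each $H^{j,k}\ominus D^{j,k}$, for $(j,k)\neq(0,0)$. This family is orthonormal. The type of $Z_i$ is the pair $(j,k)$ with $Z_i\in H^{j,k}$, and its weight is $j+k$.

We claim that polynomials in the $Z_i$ of weighted degree at most $m$ are dense among the elements of $\mathcal A$ of degree at most $m$. This is clear for $m\le1$. For $j+k=m\ge2$, it suffices to approximate $\Pi_{j,k}(FG)$. This element differs from $FG$ by terms of degree less than $m$. By induction we can approximate those terms, as well as $F$ and $G$. Continuity of multiplication proves the claim.

\paragraph{Step 2: the law of the generators.}
Let $(z_i)_{i\in I}$ be independent variables of the same types as the $Z_i$, with signs for the single bits and Gaussians otherwise. We claim that, for finite $J\subset I$,
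\begin{equation}\label{eq:law}
\big(Z_{i,d}(\omega),Z_{i,d}(\omega')\big)_{i\in J}\longrightarrow(z_i,z_i')_{i\in J}
\end{equation}
in law, where $z_i,z'_i$ have correlation $\eta^{j_i}t^{k_i}$. All moments then converge too, since all moments are bounded.

Let $Z$ be a generator of type $(j,k)$ that is not a single bit. Write $\partial_eZ_d$ for the coefficient of $r_e$ in $Z_d$, and let $e=e(d)$ maximize its norm. The sequence $(r_e\partial_eZ_d)$ lies in $D^{j,k}$, and $\EE[Z_d\,r_e\partial_eZ_d]=\|\partial_eZ_d\|_2^2$. Hence
\begin{equation}\label{eq:influence}
\lim\max_e\|\partial_eZ_d\|_2=0.
\end{equation}
So deleting from $Z$ all terms that involve one of the single bits in $J$ changes it only by a null sequence. After this deletion, those bits and their noisy copies are independent of the other entries in \eqref{eq:law}, and they have the right law. We may therefore assume that $J$ contains no single bits.

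Now replace the pairs $(r_e,r_e')$ by $\eta$-correlated Gaussian pairs, one at a time, in the multilinear expansions. This is Lindeberg's argument, as used in \cite{MOO}. The first two moments of the pairs agree. By Taylor's theorem and hypercontractivity, the expectation of a test function with bounded third derivatives changes in total by at most
\[
C\sum_{i\in J}\sum_e\|\partial_eZ_{i,d}\|_2^3 .
\]
This tends to $0$ by \eqref{eq:influence}, because $\sum_e\|\partial_eZ_{i,d}\|_2^2=j_i\|Z_{i,d}\|_2^2$ is bounded.

After the replacement, $Z_d$ lies in the Wiener chaos of order $m=j+k$. Its kernel $K_d$ is a symmetric tensor, supported on tuples that consist of $j$ distinct seed indices and $k$ point indices. For $0<l<m$, view $K_d$ as a matrix whose rows are indexed by $l$-tuples. Its operator norm is the maximum of $\ip{K_d}{U\otimes V}$ over tensors $U,V$ of norm at most $1$.

We may take the maximizers to be symmetric and to vanish on tuples with a repeated seed index. Split each of them according to the number of seed indices. On the original space of bits and Gaussians, the pieces are the kernels of bounded sequences in spaces $H_d^{j',k'}$ of positive degree. Only pairs of pieces $F_d,G_d$ whose types add up to $(j,k)$ contribute, and such a pair contributes $\EE[Z_dF_dG_d]/m!$. Indeed, the top-degree part of $F_dG_d$ is given by the tensor product of the kernels with repeated seed indices removed, and $K_d$ vanishes on the removed entries.

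Each contribution tends to $0$, since $Z\perp D^{j,k}$. Thus every such operator norm tends to $0$, and
\[
\|K_d\otimes_lK_d\|=\|K_d^{\mathsf T}K_d\|_{\mathrm{HS}}\le\|K_d\|_{\mathrm{op}}\|K_d\|_{\mathrm{HS}}\to0 .
\]
So each entry in \eqref{eq:law} is asymptotically normal. All entries lie in fixed chaoses of the Gaussian family $(\omega,\omega')$. Their covariances have the required limits, because the $Z_i$ are orthonormal eigenvectors of $S_t$. This proves \eqref{eq:law}.

\paragraph{Step 3: limits of bounded functions.}
By Steps 1 and 2, the map $\pi(Z)\mapsto\pi(z)$ on polynomials extends to a unitary map from the completion of $\mathcal A$ onto $L^2(z)$. By \eqref{eq:law}, it carries the form $\ip F{S_tG}$ to the form $\EE_t[F(z)G(z')]$. We identify the two spaces.

A uniformly bounded sequence $g=(g_d)$ defines a bounded functional $F\mapsto\lim\EE g_dF_d$ on $\mathcal A$. Let $[g]\in L^2(z)$ represent it. The component of $[g]$ in $H^{j,k}$ is $(\Pi_{j,k}g_d)$. On degrees above $m$, the norm of $S_t$ is at most $\max\{\eta,|t|\}^m$, uniformly in $d$. Since $\eta<1$, it follows that
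\begin{equation}\label{eq:stab}
\lim\ip{g_d}{S_tg_d}=\EE_t\big[[g](z)\,[g](z')\big].
\end{equation}

Let $\varphi$ be a bounded continuous function of finitely many variables. For every polynomial $\pi$, \eqref{eq:law} and the moment bounds give $\lim\|\varphi(Z_d)-\pi(Z_d)\|_2=\|\varphi-\pi\|_2$. Approximating $\varphi$ by polynomials, we get
\[
\lim\EE[g_d\,\varphi(Z_d)]=\EE\big[[g]\,\varphi\big].
\]
Testing against such $\varphi$ shows that $[g]\ge0$ whenever $g\ge0$. It also shows that $[w(Z)g]=w\,[g]$ for every bounded continuous $w$ of finitely many variables. Clearly $[1]=1$.

\paragraph{Step 4: the model.}
Number the values of $h_d$ in order of decreasing probability, and put $f_\ell=[1_{\{h_d=\ell\}}]$. By Step 3, $f_\ell\ge0$ and $\sum_\ell f_\ell\le1$. These functions depend on only countably many variables, and we discard the others.

Let $w$ be a continuous function of finitely many seedless variables, with $0\le w\le1$. Then $w_d=w(Z_d)$ depends on $x$ alone, so
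\[
\sum_\ell\ip{w_d1_{\{h_d=\ell\}}}{S_t(w_d1_{\{h_d=\ell\}})}=\EE[w_d(x)w_d(y)P(x,y)].
\]
For $t>\alpha$, the right side is at least $p_1\EE[w_d(x)w_d(y)]-o(1)$. By \eqref{eq:hyper}, the terms with $\ell>M$ on the left sum to at most $M^{-\tau(\max\{\eta,t\})}$, uniformly in $d$. Take the limit in $d$ using \eqref{eq:stab}, and then let $M\to\infty$. This gives $\EE_t[ww'f\cdot f']\ge p_1\EE_t[ww']$.

For $t<\beta$, the right side is at most $p_2\EE[w_d(x)w_d(y)]+o(1)$. The terms with $\ell>M$ are nonnegative and can be dropped. The same limits give $\EE_t[ww'f\cdot f']\le p_2\EE_t[ww']$.

Both sides of these inequalities are power series in $t$ with summable coefficients, because $\sum_\ell\|wf_\ell\|_2^2\le1$. So we may let $t\downarrow\alpha$ and $t\uparrow\beta$. Finally, since $0\le f\cdot f'\le1$, scaling and approximation in $L^2$ extend \eqref{eq:weighted} to all bounded $w\ge0$. \hfill$\square$

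\subsection{Proof of Lemma \ref{lem:freeze}}

Write $|\cdot|_1$ for the $\ell_1$ norm in the index $\ell$. By martingale convergence, there is a finite set $J$ of variables with $\EE\big|f-\EE[f\mid z_J]\big|_1<\xi/4$. Write $z_J=(u,v)$, where $u$ consists of the seedless variables in $J$. Fix a bounded box with integer corners that contains $u$ with probability at least $\frac12$.

Partition the $u$-space into dyadic cubes $Q$ of equal size, and put $F^Q(v)=\EE[f\mid u\in Q,\,v]$. If the cubes are small enough, two properties hold.

First, $\EE|f-F^{Q(u)}(v)|_1<\xi/2$, again by martingale convergence. So some cube $Q$ in the box satisfies
\[
\EE\big[\,|f-F^Q(v)|_1\ \big|\ u\in Q\big]\le\xi .
\]
Fix this cube and put $F=F^Q$.

Second, for $t\in\{\alpha,\beta\}$, the density of $(u,u')$ with respect to the product of its marginals varies by a factor of at most $2$ on $Q\times Q$. Indeed, seedless variables are Gaussian with correlations $t^{k_i}<1$. The density is therefore positive and continuous, and the property holds for all small enough cubes in the box.

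Condition on the event $u,u'\in Q$. By the second property, the law of $z$ now has density at most $2$ with respect to its law given only $u\in Q$, and likewise for $z'$. The law of $(v,v')$ is unchanged. Moreover,
\[
|f\cdot f'-F\cdot F'|\le|f(z)-F(v)|_1+|f(z')-F(v')|_1 .
\]
Hence $\big|\EE_t[f\cdot f'\mid u,u'\in Q]-\EE_t[F\cdot F']\big|\le4\xi$ for $t\in\{\alpha,\beta\}$. Applying \eqref{eq:weighted} with $w=1_{\{u\in Q\}}$ finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:compare}}

By approximation in $L^2$, we may assume that $f$ is a positive constant plus a nonnegative smooth function of compact support. The functions $F_u,G_u$ below are then bounded away from $0$ and have bounded derivatives, which justifies the differentiations and integrations by parts. All integrals are against the Gaussian measure.

For $t\in(0,\infty)^m$, let $L=\sum_it_iL_i$, where $L_i=\partial_i^2-z_i\partial_i$, and put
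\[
\psi(t)=\ln\|f\|_2^2-\ln\|e^Lf\|_2^2 .
\]
Note that $\|e^Lf\|_2^2$ is the noise stability $\ip f{Tf}$ at correlations $e^{-2t_i}$, and that $\tau(e^{-2t_i})=\tanh t_i$. We will show that
\begin{equation}\label{eq:diff}
\sum_i\sinh t_i\cosh t_i\,\frac{\partial\psi}{\partial t_i}\le\psi .
\end{equation}

This implies the lemma. Along the curve $\tanh t_i=\lambda\tau(\bar a_i)$, $0<\lambda<1$, we have $\lambda\,dt_i/d\lambda=\sinh t_i\cosh t_i$. So \eqref{eq:diff} says that $\psi/\lambda$ is nonincreasing. Comparing $\lambda=\rho$ with $\lambda\to1$ gives the lemma when $\tau(a_i)=\rho\,\tau(\bar a_i)$ for all $i$; for $\rho=1$ this case is trivial. Decreasing the $a_i$ only decreases $\ip f{T_af}$, which gives the general case.

To prove \eqref{eq:diff}, fix $t$ and scale $f$ so that $\|e^Lf\|_2=1$. For $0\le u\le1$ put
\[
F_u=e^{(1-u)L}f,\qquad G_u=e^{(1+u)L}f .
\]
The operators $L_i$ are self-adjoint and commute. Hence $\int F_uG_u=1$, and
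\[
E_i:=\int\partial_iF_u\,\partial_iG_u=-\int F_u\,L_iG_u=\int(\partial_iF_0)^2=\frac12\frac{\partial\psi}{\partial t_i}
\]
does not depend on $u$.

Let $\Phi(u)=\int F_uG_u\ln(F_u/G_u)$. Then $\Phi(0)=0$, and Jensen's inequality gives $\Phi(1)\le\ln\int F_1^2=\psi$. Using self-adjointness and the identity
\[
L(F\ln F)-(1+\ln F)LF=\sum_it_i\frac{(\partial_iF)^2}F,
\]
we find
\[
\Phi'(u)=\sum_it_i(A_i+B_i),\qquad A_i=\int G_u\frac{(\partial_iF_u)^2}{F_u},\qquad B_i=\int F_u\frac{(\partial_iG_u)^2}{G_u}.
\]
By Cauchy--Schwarz, $A_iB_i\ge E_i^2$. We also have $G_u=e^{uL}F_0$, $e^{uL}F_u=F_0$ and $e^{uL}\partial_i=e^{ut_i}\partial_ie^{uL}$. Cauchy--Schwarz for the Markov operator $e^{uL}$ therefore gives
\[
A_i=\int F_0\;e^{uL}\Big[\frac{(\partial_iF_u)^2}{F_u}\Big]\ge\int F_0\,\frac{(e^{uL}\partial_iF_u)^2}{e^{uL}F_u}=e^{2ut_i}E_i .
\]
The function $A\mapsto A+E_i^2/A$ is increasing for $A\ge E_i$. Hence $A_i+B_i\ge2E_i\cosh(2ut_i)$, which is also trivially true if $E_i=0$. Integrating over $u$ gives
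\[
\psi\ge\Phi(1)\ge\sum_iE_i\sinh(2t_i),
\]
which is \eqref{eq:diff}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:collide}}

First replace $\Gh$ and its noisy copy by Gaussian matrices with $\eta$-correlated entries. The $i$-th coordinates $(X_i,Y_i)$ of the two images are then independent over $i$, and are standard normal with correlation $\eta\ip xy^k$. This correlation is at least $\eta\alpha^k$ for near pairs. Since $k$ is zero or odd, it is at most $\eta\beta^k$ for far pairs. By symmetry, $P(x,y)$ is $2|\Lambda(x)\cap\Lambda(y)|$ times the probability that both hashes equal $e_i$, for any fixed common index $i$.

For the lower bound, choose $\theta$ with $\PP[X_i>\theta]=1/(16N)$. There are at most $4N$ competing coordinates. With probability at least $\frac12$ they all have absolute value at most $\theta$, independently of $(X_i,Y_i)$. So both hashes equal $e_i$ with probability at least $\frac12\PP[X_i>\theta,Y_i>\theta]$.

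For the upper bound, choose $\theta$ with $\PP[X_i>\theta]=\ln^2N/N$. If both hashes equal $e_i$, then either $X_i,Y_i>\theta$, or one of the two lists has no coordinate above $\theta$. The second event has probability at most $2e^{-(\ln^2N)/2}$. Both bounds now follow from \eqref{eq:orthant} and monotonicity in the correlation, since $\tau(\eta\alpha^k)=\rho_k\kappa_k$.

It remains to return to $\Gh$. Fix $d$, $M$ and a pair of lists. If $b\to\infty$ and $(x_b,y_b)\to(x,y)$, the central limit theorem shows that the two images converge jointly in law to the Gaussian images of $x$ and $y$. Ties have probability zero in the limit, so the collision probabilities converge. The sphere is compact and there are finitely many pairs of lists, so the convergence is uniform. For large $b$ the error is absorbed in the factors $N^{o(1)}$. When the lists are disjoint, $P(x,y)=0$ exactly. \hfill$\square$

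\subsection{Proof of Corollary \ref{cor:exact}}

If $\beta=0$, then $\rho_k=\tau(\eta\alpha^k)$ for $k\ge1$, and this is smallest at $k=1$.

For the second claim, write $\alpha=e^{-2t_1}$ and $\beta=e^{-2t_2}$. Then $\rho_k=\tanh(\sigma+kt_1)/\tanh(\sigma+kt_2)$. As $R\to0$ we have $t_1\to0$ and $t_2/t_1\to c^2$. The function $(t,\lambda)\mapsto\tanh(\sigma+t)/\tanh(\sigma+\lambda t)$ is continuous on $[0,\infty]\times[1,\infty)$. So both bounds in Theorem \ref{thm:free} converge to the stated minimum.

For the expansion, let $\chi(z)=\tanh(z)/z$, which is decreasing and equals $1-z^2/3+\mathcal O(z^4)$. Then
\[
c^2\,\frac{\tanh(\sigma+t)}{\tanh(\sigma+c^2t)}=\Big(1+\frac{(c^2-1)\sigma}{\sigma+c^2t}\Big)\frac{\chi(\sigma+t)}{\chi(\sigma+c^2t)} .
\]
Both factors are at least $1$, and at $t=\sigma^{1/3}$ their product tends to $1$ as $\sigma\to0$. So at the minimizer both factors tend to $1$, which forces $\sigma/t\to0$ and $t\to0$. In this range the product equals
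\[
1+(1+o(1))\Big(\frac At+Bt^2\Big),\qquad A=\frac{(c^2-1)\sigma}{c^2},\qquad B=\frac{c^4-1}3 .
\]
The minimum of $A/t+Bt^2$ is $3(A^2B/4)^{1/3}$, attained at $t=\Theta(\sigma^{1/3})$. Since $\sigma=(1+o(1))\eps$, the expansion follows. \hfill$\square$

\end{document}
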